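\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Affine Poisson Estimators Under $L^p$ Loss:\\ Gamma-Mixture Priors, and Uniqueness Exactly at Even $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be a Poisson observation with random mean $X$. We ask which priors make the optimal Bayesian estimator of $X$ under $L^p$ loss, $1\le p<\infty$, equal to $ay+b$, where $a,b>0$. The answer was known for $p=2$, and discrete priors were known for $p=1$ and $a<1/e$. We show that for every $p$, every $a<1$ and every $b$, a mixture of gamma distributions has this property. For $p>1$ we find all attainable pairs: those with $a<1$, and those with $a=1$ and $b<(p-2)/3$. For each of these pairs, and for $p=1$ with $a<1$, the prior is unique if and only if $p$ is an even integer. Under Gaussian noise, by comparison, uniqueness is known to hold exactly for $p\le 2$. Finally, when there is a positive dark current, some prior has an affine optimal estimator of positive slope if and only if $p$ is not an even integer.
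\end{abstract}

\section{Introduction}

The form of an optimal Bayesian estimator depends on the prior, the noise and the loss. Let $X\ge0$ have prior $P_X$, not concentrated at zero, and let it be observed through the Poisson noise model
\begin{equation}
P_{Y|X}(y|x)=\frac{x^ye^{-x}}{y!},\qquad y\in\bbN_0=\{0,1,\dots\},
\end{equation}
with $0^0=1$. Every posterior then has moments of all orders. For $1\le p<\infty$, the optimal estimator under $L^p$ loss is
\begin{equation}\label{eq:estimator}
\widehat X_p(y)=\mathop{\rm argmin}_{z}\ \bbE\big[\,|X-z|^p\mid Y=y\,\big].
\end{equation}
The minimizer is unique for $p>1$. For $p=1$ we take the smallest one, which is the conditional median. Given $a,b>0$, we say that $P_X$ \emph{induces} $ay+b$ if $\widehat X_p(y)=ay+b$ for all $y\in\bbN_0$.

For $p=2$ the situation is well understood \cite{DY,DP}. A prior inducing $ay+b$ exists exactly when $a<1$, it is unique, and it is the gamma distribution with shape $b/a$ and rate $(1-a)/a$. Dytso and Poor \cite{DP} also showed that any positive dark current destroys linearity.

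For $p=1$ the gamma prior fails, since the median of a gamma distribution is only approximately affine in the shape \cite{CR}. Barnes, Dytso, Liu and Poor \cite{BDLP} asked whether another prior succeeds. Barnes, Dytso and Poor \cite{BDP} constructed discrete priors that do so for $a<1/e$, and they left open the full range of slopes and the case of other losses. Their construction places an atom at each value of the estimator and relies on the kink of the absolute value. It applies equally to many nonlinear increasing functions. No such freedom exists at $p=2$, where the estimator must be a ratio of consecutive moments, so a different idea is needed for $p>1$.

Under Gaussian noise the role of $p$ is known. The Gaussian prior induces a linear estimator for every $p$, by symmetry. It is the only such prior for $1\le p\le2$, and there are infinitely many for $p>2$ \cite{BDLP}; see also \cite{LMP,BD} for $p=1$, and \cite{AVR} for even $p$ and additive noise. Gamma posteriors are skewed, so under Poisson noise even existence is in question. We know of no earlier result on it for $p\notin\{1,2\}$.

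\subsection{Paper Outline and Contribution}

We show that each $L^p$ loss has its own counterpart of the gamma family. A single function $h_p$, used as a factor in the gamma density, induces every affine estimator with $0<a<1$ and $b>0$. For $p>1$ we then determine exactly which pairs $(a,b)$ occur and when the prior is unique. For $p=1$ we do the same for every slope other than $a=1$. Uniqueness holds at $p=2,4,6,\dots$ and nowhere else. Thus the Poisson and Gaussian models behave in opposite ways both for $1\le p<2$ and for even $p\ge4$.

The main difficulty is the positivity of $h_p$. As in \cite{BDP}, we first satisfy finitely many moment conditions and then pass to a limit. The finite problem is solved by convex duality and a maximum principle, which rests on the complete monotonicity of certain ratios of gamma integrals.

Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:examples} gives examples, including an explicit prior for $p=4$.

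\section{Main Results}\label{sec:main}

Throughout, $1\le p<\infty$ and $a,b>0$. We write
\[
q=p-1,\qquad \psi(u)=\operatorname{sign}(u)|u|^q,\qquad
k=\begin{cases}1,&p\le2,\\0,&p>2,\end{cases}
\]
with $\psi(0)=0$. The first result is existence.

\begin{theorem}\label{thm:exist}
There is a nonzero positive measure $\rho$ on $[0,\infty)$, depending only on $p$, such that $h_p(x)=x^k\int e^{-\lambda x}\rho(\rmd\lambda)$ is finite for $x>0$ and
\begin{equation}\label{eq:h}
\int_0^\infty\psi(x-t)\,x^{t-1}e^{-x}h_p(x)\,\rmd x=0\qquad\text{for all }t>0,
\end{equation}
the integral being absolutely convergent. For every $0<a<1$ and $b>0$,
\begin{equation}\label{eq:prior}
f_X(x)\propto x^{b/a-1}\,e^{-\frac{1-a}{a}x}\,h_p(x/a),\qquad x>0,
\end{equation}
defines a probability density that induces $ay+b$.
\end{theorem}

The prior \eqref{eq:prior} is a mixture of gamma distributions with common shape $b/a+k$. The next result shows which further pairs are attainable.

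\begin{theorem}\label{thm:range}
Let $p>1$. Some prior induces $ay+b$ if and only if
\begin{equation}\label{eq:range}
a<1,\qquad\text{or}\qquad a=1\ \text{ and }\ b<\frac{p-2}{3}.
\end{equation}
In both cases \eqref{eq:prior} is such a prior. For $p=1$, no prior induces $ay+b$ with $a>1$.
\end{theorem}

For the conditional median, Theorems~\ref{thm:exist} and~\ref{thm:range} answer the question of \cite{BDP} for all slopes except $a=1$, which we do not treat. We turn to uniqueness, which is meant among all probability measures on $[0,\infty)$.

\begin{theorem}\label{thm:unique}
Let $p\ge1$ and let $(a,b)$ satisfy \eqref{eq:range}.
\begin{itemize}
\item If $p$ is an even integer, then \eqref{eq:prior} is the only prior that induces $ay+b$.
\item Otherwise, $ay+b$ is induced by an infinite-dimensional convex family of priors with smooth positive densities on $(0,\infty)$.
\end{itemize}
\end{theorem}

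The same distinction governs the effect of dark current.

\begin{theorem}\label{thm:dark}
Fix $D>0$, and suppose instead that $Y$ given $X$ is Poisson with mean $X+D$. If $p$ is an even integer, then no prior induces $ay+b$, for any $a,b>0$. If $p\ge1$ is not an even integer and $0<a<1$, then for every sufficiently large $b$ some prior induces $ay+b$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

We write $\cL$ for the Laplace transform and use the following standard facts \cite[Chs.~1--3, 6, 7]{SSV}. A function on $(0,\infty)$ is completely monotone (CM) if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. Sums, products, mixtures and finite pointwise limits of CM functions are CM. A Stieltjes function has the form $c+\cL[n]$ with $c\ge0$ and $n$ CM. These functions form a convex cone that is closed under finite pointwise limits. If $f\ne0$ is Stieltjes, then so is $1/(tf(t))$, and
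\begin{equation}\label{eq:bern}
\frac1{f(t)}=c_0+c_1t+\int_{(0,\infty)}(1-e^{-tw})\,\Pi(\rmd w)
\end{equation}
for some $c_0,c_1\ge0$ and a positive measure $\Pi$.

\subsection{Equivalent Moment Condition}

Put $\beta=b/a$ and $t_y=y+\beta$.

\begin{lemma}\label{lem:moment}
Let $\mu(\rmd x)=e^{(1-a)x}P_{X/a}(\rmd x)$. For $p>1$, the prior induces $ay+b$ if and only if
\begin{equation}\label{eq:moment}
\int\psi(x-t_y)\,x^ye^{-x}\,\mu(\rmd x)=0,\qquad y\in\bbN_0.
\end{equation}
For $p=1$, condition \eqref{eq:moment} is sufficient if $\mu$ has a density that is positive near each $t_y$.
\end{lemma}
\begin{IEEEproof}
The posterior of $X/a$ is proportional to $x^ye^{-x}\mu(\rmd x)$, and \eqref{eq:moment} is the first-order condition for the convex problem \eqref{eq:estimator}. For $p=1$, the assumption on the density makes the minimizer unique.
\end{IEEEproof}

We next express \eqref{eq:h} in terms of the mixing measure. Define
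\[
\Phi(v)=v-1-\log v,\qquad
J_t(s)=\int_0^\infty\psi(1-ve^{-s})\,v^{k-1}e^{-t\Phi(v)}\,\rmd v,\qquad s\ge0.
\]
The function $J_t$ is continuous and bounded. As $s\to\infty$ it tends to $N(t)=\int_0^\infty v^{k-1}e^{-t\Phi(v)}\rmd v>0$. The substitution $x=tve^{-s}$ gives
\[
\int_0^\infty\psi(x-t)\,x^{t+k-1}e^{-e^sx}\,\rmd x=-t^{q+t+k}e^{-t}e^{-(t+k)s}J_t(s).
\]
Let $\rho$ be the image of $e^{ks}r(\rmd s)$ under $\lambda=e^s-1$. Then \eqref{eq:h} holds provided that $r$ is a positive measure on $[0,\infty)$ with
\begin{equation}\label{eq:r}
\int e^{-ts}\,r(\rmd s)<\infty\qquad\text{and}\qquad\int e^{-ts}J_t(s)\,r(\rmd s)=0
\end{equation}
for all $t>0$. The first condition says that $\int x^{t-1}e^{-x}h_p(x)\rmd x<\infty$ for all $t>0$, which gives absolute convergence and justifies Fubini's theorem.

We also need the two inverse branches of $\Phi$. For $w>0$, define $u_\pm=u_\pm(w)>0$ by $\Phi(1\pm u_\pm)=w$, and let $d=u_++u_-$.

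\begin{lemma}\label{lem:branches}
We have $(1+u_+)/(1-u_-)=e^d$ and $1<u_+/u_-\le e^{d/2}$. The derivatives $u_\pm'=1/u_\pm\pm1$ are CM. The ratio $u_+'/u_-'$ increases from the limit $1$ at $w=0$, and it is at least $u_+/u_-$.
\end{lemma}
\begin{IEEEproof}
The first identity restates $\Phi(1+u_+)=\Phi(1-u_-)$. It gives $1-u_-=d/(e^d-1)\le e^{-d/2}$, and hence $u_+\le e^{d/2}-1\le e^{d/2}u_-$. Also $u_-<u_+$, because $\Phi(1-u)>\Phi(1+u)$ for $0<u<1$.

The formula for $u_\pm'$ comes from implicit differentiation. The functions $1/u\pm1$ are positive on the ranges of $u_\pm$, and their derivatives alternate in sign. Induction with Fa\`a di Bruno's formula therefore shows that $u_\pm'$ is CM. Finally, $u_+'/u_-'=e^du_-/u_+\ge u_+/u_-$. This ratio tends to $1$ as $w\to0$, and its logarithmic derivative is $u_-^{-2}-u_+^{-2}>0$.
\end{IEEEproof}

\subsection{The Truncated Version of Theorem~\ref{thm:exist}}

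The following lemma is the dual form of the existence problem.

\begin{lemma}\label{lem:dual}
Let $0<\tau_1<\dots<\tau_m$, and let $\eta_1,\dots,\eta_m$ be real with $\eta_1>0$. Then
$W(s)=\sum_i\eta_ie^{-\tau_is}J_{\tau_i}(s)$
satisfies $W(s)\le0$ for some $s\ge0$.
\end{lemma}

We prove it in the next two subsections. It has the following consequence.

\begin{lemma}\label{lem:trunc}
For every finite set of values $t>0$, some nonzero finitely supported positive measure $r$ on $[0,\infty)$ satisfies \eqref{eq:r} at these values.
\end{lemma}
\begin{IEEEproof}
List the values as $\tau_2<\dots<\tau_m$ and pick $0<\tau_1<\tau_2$. The curve $s\mapsto(e^{-(\tau_i-\tau_1)s}J_{\tau_i}(s))_{i\le m}$ is continuous on $[0,\infty]$, with value $(N(\tau_1),0,\dots,0)$ at infinity. By Lemma~\ref{lem:dual}, no linear functional is positive on this compact curve. Hence $0$ is a finite convex combination of its points. This combination cannot use only the point at infinity. Discard that point and absorb the factors $e^{\tau_1s}$ into the weights. Coordinates $2,\dots,m$ then give \eqref{eq:r}.
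\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:dual} for $1\le p\le2$}

Here $0\le q\le1$ and $k=1$. We claim that for each $s\ge0$ there is a positive measure $\nu_s$ on $[0,\infty)$ such that
\begin{equation}\label{eq:renewal}
e^{qs}J_t(s)=N(t)\Big(\psi(e^s-1)-\int e^{-tw}\nu_s(\rmd w)\Big),\qquad t>0.
\end{equation}
Let $\lambda=e^s-1$, $n=u_+'+u_-'$ and $\alpha=u_+'/n$. Changing variables to $w=\Phi(v)$ gives $N=\cL[n]$ and $\psi(\lambda)N(t)-e^{qs}J_t(s)=\cL[\gamma n](t)$, where
\[
\gamma(w)=\psi(\lambda)-\alpha\,\psi(\lambda-u_+)-(1-\alpha)\,\psi(\lambda+u_-).
\]

We first show that $\gamma$ is nonnegative and nondecreasing. We have $\gamma(0+)=0$, and wherever $u_+\ne\lambda$,
\[
\gamma'=\alpha'\big[\psi(\lambda+u_-)-\psi(\lambda-u_+)\big]
+\frac qn\Big[(u_+')^2|\lambda-u_+|^{q-1}-(u_-')^2(\lambda+u_-)^{q-1}\Big].
\]
The first term is nonnegative by Lemma~\ref{lem:branches}. Since $|\lambda-u_+|\le(u_+/u_-)(\lambda+u_-)$ and $0\le q\le1$, we have
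\[
|\lambda-u_+|^{q-1}\ge(u_-/u_+)(\lambda+u_-)^{q-1}.
\]
As $(u_+'/u_-')^2\ge u_+/u_-$, the second term is nonnegative too. Where $u_+=\lambda$, the function $\gamma$ is continuous if $q>0$ and jumps upward if $q=0$.

The next step is the first-passage identity for subordinators \cite[Ch.~III]{Bertoin}, in analytic form. By Lemma~\ref{lem:branches}, $N$ is Stieltjes, and by Laplace's method $N(t)\sim\sqrt{2\pi/t}$ as $t\to\infty$. Hence $1/(tN(t))=\cL[\bar n](t)$ with $\bar n$ nonnegative and nonincreasing, and $n*\bar n=1$. For $w_0\ge0$, the convolution $(n1_{(w_0,\infty)})*\bar n$ vanishes up to $w_0$, and afterwards equals
\[
1-\int_0^{w_0}n(u)\,\bar n(w-u)\,\rmd u.
\]
It is therefore nonnegative and nondecreasing. Its Laplace--Stieltjes transform is $\cL[n1_{(w_0,\infty)}]/N$, which is thus CM. Since $\gamma$ is a positive mixture of such indicators, $\cL[\gamma n]/N$ is CM. This proves \eqref{eq:renewal}.

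Now put $G(s)=\sum_i\eta_iN(\tau_i)e^{-\tau_is}$. By \eqref{eq:renewal},
\[
e^{qs}W(s)=\psi(e^s-1)\,G(s)-\int G(s+w)\,\nu_s(\rmd w).
\]
The function $G$ is eventually positive. Let $s_0\ge0$ be the smallest number such that $G\ge0$ on $[s_0,\infty)$. Either $s_0=0$ or $G(s_0)=0$. In both cases the first term vanishes at $s_0$, and so $W(s_0)\le0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:dual} for $p>2$}

Here $q>1$ and $k=0$. We have $e^{qs}J_t(s)=\phi_t^-(e^s)-\phi_t^+(e^s)$, where
\[
\phi_t^-(\xi)=\int_0^\xi(\xi-v)^qe^{-t\Phi(v)}\frac{\rmd v}v,\qquad
\phi_t^+(\xi)=\int_\xi^\infty(v-\xi)^qe^{-t\Phi(v)}\frac{\rmd v}v.
\]
Integrate $|\xi-v|^{q-1}$ by parts against $\rmd(e^{-t\Phi})=t(1-v)e^{-t\Phi}\rmd v/v$, over $(0,\xi)$ or $(\xi,\infty)$. This shows that both functions solve
\[
\xi\phi''-(q-1)\phi'+t\big[(\xi-1)\phi'-q\phi\big]=0.
\]
For either function set $\chi=\phi/\xi^q$ and $\upsilon=(q\phi-(\xi-1)\phi')/(q\xi^{q-1})$. The equation becomes
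\[
\xi(\xi-1)\chi'=q(\chi-\upsilon),\qquad
(\xi-1)(\upsilon'+t\Phi'\upsilon)=(q-1)(\chi-\upsilon).
\]
Let $\vartheta(\xi)=(1-1/\xi)^q$. Integrating, we obtain for $1<\xi\le\xi_1$
\begin{align}
\chi(\xi)&=\frac{\vartheta(\xi)}{\vartheta(\xi_1)}\chi(\xi_1)+\int_\xi^{\xi_1}\upsilon(\zeta)\,\frac{\vartheta(\xi)\vartheta'(\zeta)}{\vartheta(\zeta)^2}\,\rmd\zeta,\label{eq:up}\\
\upsilon(\xi)&=\int_1^\xi e^{-t(\Phi(\xi)-\Phi(\zeta))}\,\chi(\zeta)\,\frac{(q-1)(\zeta-1)^{q-2}}{(\xi-1)^{q-1}}\,\rmd\zeta.\label{eq:down}
\end{align}
Apart from the exponential factor, both right-hand sides are averages with respect to probability measures that do not depend on $t$.

\begin{lemma}\label{lem:cm}
The following hold as functions of $t>0$.
\begin{enumerate}
\item[(i)] For $\xi\ge1$, the ratio $\phi_t^+(\xi)/\phi_t^+(1)$ is CM.
\item[(ii)] The ratio $(\phi_t^-)'(1)/\phi_t^-(1)$ has the form \eqref{eq:bern} with $c_1=0$ and $\Pi\ne0$.
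\item[(iii)] The ratio $R(t)=\phi_t^+(1)/\phi_t^-(1)$ is CM, and $R(\infty)=1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Let $\xi>1$. The function $\chi=\chi_t^+$ is continuous on $[1,\infty)$ and vanishes at infinity, so we may let $\xi_1\to\infty$ in \eqref{eq:up}. Define a Markov chain with $\Xi_0=\xi$ and a clock $T_0=0$. At $\Xi_i$ the chain is killed with probability $\vartheta(\Xi_i)$. Otherwise it moves up to a point $\zeta$ according to the kernel in \eqref{eq:up}, and then down to $\Xi_{i+1}$ according to the probability kernel in \eqref{eq:down}. The clock advances by $\Phi(\zeta)-\Phi(\Xi_{i+1})\ge0$. Then
\[
\chi(\xi)=\bbE\big[e^{-tT_i}\chi(\Xi_i);\ \text{alive at step }i\big].
\]
The expected sum of $\vartheta(\Xi_i)$ over the lifetime is the probability of being killed, which is at most one. Hence $\Xi_i\to1$ almost surely on survival. Letting $i\to\infty$ gives $\chi(\xi)/\chi(1)=\bbE[e^{-tT_\infty};\ \text{survival}]$, which is CM.

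(ii) Let $A_j(t)=\int_0^1(1-v)^je^{-t\Phi(v)}\rmd v/v$. Integration by parts gives $tA_{j+1}=j(A_{j-1}-A_j)$ for real $j>0$. Thus $\varrho_j=A_j/A_{j-1}\in(0,1)$ satisfies
\[
\varrho_j=\frac1{1+t\varrho_{j+1}/j}.
\]
The map $f\mapsto1/(1+tf/j)$ preserves Stieltjes functions, since $1/t+f/j$ is Stieltjes. For fixed $t$, it sends $[0,1]$ into itself with Lipschitz constant $t/j$. Replace $\varrho_{j+l}$ by $1$, iterate down to index $j$, and let $l\to\infty$. This exhibits $\varrho_j$ as a pointwise limit of Stieltjes functions, so it is Stieltjes. The ratio in (ii) is $q/\varrho_q$ and therefore has the form \eqref{eq:bern}. By Laplace's method it grows like $\sqrt t$, so $c_1=0$ and $\Pi\ne0$.

(iii) Laplace's method gives $R(\infty)=1$. Write $v=1+u$, and let $\bbE_t^\pm$ denote expectation for the density proportional to $|u|^qe^{-t\Phi(1+u)}/(1+u)$ on $u>0$ and on $-1<u<0$, respectively. Integration by parts gives
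\[
-t\,\partial_t\phi_t^\pm(1)=\int\Big(\frac{|u|^q\,\Phi(1+u)}{u}\Big)'e^{-t\Phi(1+u)}\,\rmd u.
\]
Together with the identity
\[
\frac{(1+u)\Phi(1+u)}{u^2}=\frac12+\int_0^1\frac{z(1-z)u}{1+zu}\,\rmd z,
\]
this yields
\begin{equation}\label{eq:logder}
-t\,\partial_t\log\phi_t^\pm(1)=\frac{q+1}2\pm(q-1)\int_0^1z(1-z)\,\bbE_t^\pm\Big[\frac{|u|}{1+zu}\Big]\rmd z.
\end{equation}
Both expectations are CM in $t$. For the minus sign, the expectation equals $\sum_{j\ge1}z^{j-1}\varrho_{q+1}\cdots\varrho_{q+j}$. For the plus sign, we use
\[
\frac{u^{q+1}}{1+zu}=(q+1)\int_0^u\frac{(u-\lambda)^q}{(1+z\lambda)^{q+2}}\,\rmd\lambda,
\]
which follows on taking $(u-\lambda)/(1+z\lambda)$ as the variable of integration. The expectation then equals
\[
(q+1)\int_0^\infty(1+z\lambda)^{-q-2}\,\frac{\phi_t^+(1+\lambda)}{\phi_t^+(1)}\,\rmd\lambda,
\]
which is CM by (i). Subtracting the two cases of \eqref{eq:logder} shows that $-t(\log R)'$ is CM. Since $\log R(\infty)=0$, it follows that $\log R$ is CM, and hence so is $R$.
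\end{IEEEproof}

We now prove Lemma~\ref{lem:dual}. Suppose that $W>0$ on $[0,\infty)$, and define
\[
F(s,\xi)=\sum_i\eta_ie^{-\tau_is}\chi^-_{\tau_i}(\xi),\qquad
U(s,\xi)=\sum_i\eta_ie^{-\tau_is}\upsilon^-_{\tau_i}(\xi),\qquad G(s)=F(s,1).
\]
By (i) and (iii), $\chi_t^+(e^s)/\chi_t^-(1)$ is the Laplace transform of a positive measure $\nu_s$, and $\nu_0$ has a unit atom at zero. Therefore
\begin{equation}\label{eq:W}
W(s)=F(s,e^s)-\int G(s+w)\,\nu_s(\rmd w).
\end{equation}
For $\xi\ge1$ we have $0<\chi_t^-(1)\le\chi_t^-(\xi)\le N(t)$. Hence $F(s,\xi)>0$ for all $\xi\ge1$ once $s$ is large. Let $s_0\ge0$ be the smallest number such that
\[
F(s,\xi)>0\qquad\text{whenever } s>s_0\text{ and }1\le\xi\le e^s.
\]
If $s_0=0$, then $G\ge0$ everywhere and \eqref{eq:W} gives $W(0)\le0$, a contradiction.

If $s_0>0$, then by compactness $F(s_0,\cdot)$ vanishes somewhere in $[1,e^{s_0}]$. By \eqref{eq:W}, $F(s_0,e^{s_0})\ge W(s_0)>0$. For $1<\xi\le e^{s_0}$, equation \eqref{eq:down} expresses $U(s_0,\xi)$ as an average of the values $F(s_0+\Phi(\xi)-\Phi(\zeta),\zeta)$ over $1<\zeta<\xi$. Thus $U(s_0,\xi)\ge0$, and \eqref{eq:up} with $\xi_1=e^{s_0}$ gives $F(s_0,\xi)>0$. The zero must therefore be at $\xi=1$, so that $G(s_0)=0$ and $\partial_\xi F(s_0,1)\ge0$. But (ii) gives
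\[
\partial_\xi F(s_0,1)=(c_0-q)G(s_0)+\int\big(G(s_0)-G(s_0+w)\big)\Pi(\rmd w)<0.
\]
This contradiction proves the lemma. \hfill$\blacksquare$

\subsection{Extension to the General Case}

We can now prove Theorem~\ref{thm:exist}. Enumerate the positive rationals. By Lemma~\ref{lem:trunc}, choose $r_m$ satisfying \eqref{eq:r} at the first $m$ of them, normalized by $\int e^{-s}r_m(\rmd s)=1$. Fix a rational $t>0$, and choose $S$ with $J_t\ge N(t)/2$ on $(S,\infty)$. We have $r_m([0,S])\le e^S$, and for large $m$,
\[
\frac{N(t)}2\int_{(S,\infty)}e^{-ts}r_m(\rmd s)\le\int_{[0,S]}|J_t(s)|\,r_m(\rmd s)\le e^S\sup|J_t|.
\]
Hence $\sup_m\int e^{-ts}r_m(\rmd s)<\infty$ for every $t>0$. Take a vaguely convergent subsequence with limit $r$. The bound at $t/2$ makes the tails of $e^{-ts}r_m(\rmd s)$ uniformly small. Thus $\int e^{-s}r(\rmd s)=1$, and \eqref{eq:r} holds for rational $t$. By dominated convergence it holds for all $t>0$, which proves \eqref{eq:h}.

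The function \eqref{eq:prior} is integrable near zero by the first part of \eqref{eq:r}. For $a<1$ it is integrable at infinity, since $h_p(x)=O(x)$ there. It corresponds to $\mu(\rmd x)\propto x^{\beta-1}h_p(x)\rmd x$, for which \eqref{eq:moment} is \eqref{eq:h} at $t=t_y$. Lemma~\ref{lem:moment} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:range}}

For $p>1$, all positive solutions of \eqref{eq:moment} have the same growth exponent.

\begin{lemma}\label{lem:tail}
Let $p>1$ and $\theta=\beta-(p-2)/3$. Let $\mu\ne0$ be a positive measure on $[0,\infty)$ such that $e^{-x}\mu$ has all moments and \eqref{eq:moment} holds. Then $\int(1+x)^{-\sigma}\mu(\rmd x)<\infty$ if and only if $\sigma>\theta$.
\end{lemma}
\begin{IEEEproof}
Let $Y_x$ be Poisson with mean $x$. For a sequence $\eta$, put $S_\eta(x)=\bbE[\psi(x-Y_x-\beta)\,\eta(Y_x)]$. By \eqref{eq:moment},
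\begin{equation}\label{eq:test}
\int S_\eta\,\rmd\mu=0\qquad\text{whenever $\eta$ has finite support.}
\end{equation}
Write $S_\kappa$ when $\eta(y)=(y+1)^\kappa$. Let $\kappa_0=-\beta-(q-1)/6$ and $\delta=\min(q,1)/2$, and note that $\kappa_0+(q-1)/2=-\theta$. With $Z$ standard normal, we claim that for fixed $\kappa$,
\begin{equation}\label{eq:expansion}
S_\kappa(x)=\bbE|Z|^{p}\;x^{\kappa+(q-1)/2}\big(\kappa_0-\kappa+O(x^{-\delta})\big),\qquad x\to\infty.
\end{equation}

Put $\epsilon=x^{-1/2}$ and $z=\epsilon(y+\beta-x)$, and let $\varphi$ be the density of $Z$. Terms with $|z|>\log x$ contribute less than any power of $x$. For the others, Stirling's formula gives
\[
(y+1)^\kappa P[Y_x=y]=x^\kappa\epsilon\,\varphi(z)\Big[1+\epsilon\Big(\frac{z^3-3z}6+(\kappa+\beta)z\Big)+O\big(\epsilon^2(1+z^6)\big)\Big].
\]
Multiply by $-x^{q/2}\psi(z)$ and sum over the lattice of values of $z$, which has mesh $\epsilon$. The leading sum is the trapezoidal rule for $\int\psi\varphi=0$. Its error is at most $O(\epsilon^{1+q})+\epsilon^2\int_{|z|>\epsilon}|(\psi\varphi)''|$, which is $O(\epsilon^{1+2\delta})$. The second sum involves a function of bounded variation, so it differs from the corresponding integral by $O(\epsilon)$. Since $\bbE|Z|^{q+3}=(q+2)\bbE|Z|^{q+1}$, that integral is $(\kappa-\kappa_0)\bbE|Z|^p$. This proves \eqref{eq:expansion}.

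The remaining steps use the single sign change of $\psi$, in the manner of \cite{KR}. Let $\sigma>\theta$ and $\kappa=-\sigma-(q-1)/2<\kappa_0$. Then $S_\kappa(x)\ge cx^{-\sigma}$ for large $x$, with $c>0$. Truncate $(y+1)^\kappa$ to $y\le m$. For $x\le m+\beta$ the omitted terms of $S_\kappa(x)$ are nonpositive, and for $x>m+\beta$ the retained terms are positive. Hence \eqref{eq:test} gives $\int_{[0,m+\beta]}S_\kappa\,\rmd\mu\le0$ for every $m$. It follows that $\int(1+x)^{-\sigma}\rmd\mu<\infty$.

It remains to rule out $\int(1+x)^{-\theta}\rmd\mu<\infty$. By \eqref{eq:expansion}, there is an integer $y_0\ge1$ such that $S_{\kappa_0}-S_{\kappa_0-\delta/2}<0$ on $[y_0,\infty)$. Set
\[
\eta(y)=\big((y+1)^{\kappa_0}-(y+1)^{\kappa_0-\delta/2}\big)1_{\{y\ge y_0\}}.
\]
Then $S_\eta<0$ on all of $(0,\infty)$. Indeed, for $x\le y_0+\beta$ the retained terms are nonpositive and not all zero, and for larger $x$ the omitted terms are nonnegative.

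For $m\ge1$, let $\omega_m(x)=\min\{1,(2-x/m)_+\}$. Considering $x\le4m$ and $x>4m$ separately gives $|\omega_m(y)-\omega_m(x)|\le5|y-x|/(1+x)$. Therefore
\[
|S_{\eta\omega_m}(x)-\omega_m(x)S_\eta(x)|\le\frac5{1+x}\,\bbE\big[|x-Y_x-\beta|^q\,|Y_x-x|\,(Y_x+1)^{\kappa_0}\big]\le C(1+x)^{-\theta}.
\]
The left-hand side tends to zero pointwise. If $(1+x)^{-\theta}$ were $\mu$-integrable, then \eqref{eq:test} and dominated convergence would give $\int\omega_mS_\eta\,\rmd\mu\to0$. This forces $\mu((0,\infty))=0$, and then \eqref{eq:moment} at $y=0$ forces $\mu=0$.
\end{IEEEproof}

Let $p>1$. If $a>1$, the measure $\mu$ of Lemma~\ref{lem:moment} has all moments, contrary to Lemma~\ref{lem:tail}. If $a=1$, then $\mu=P_X$ is finite, which requires $\theta<0$, that is, $b<(p-2)/3$. Conversely, in that case Lemma~\ref{lem:tail} shows that the solution $x^{b-1}h_p(x)\rmd x$ of \eqref{eq:moment} is finite. The case $a<1$ is Theorem~\ref{thm:exist}.

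Finally, suppose that $p=1$ and that a prior induces $ay+b$ with $a>1$. Then $P[X\ge aY\mid Y=y]\ge1/2$ for all $y$. So $X$ is unbounded, and as $m\to\infty$,
\[
P[Y\ge m]\le2P[X\ge am,\ Y\le X/a]=o(1)\,P[X\ge am].
\]
This contradicts $P[Y\ge m]\ge P[X\ge am,\ Y>X/a]=(1-o(1))P[X\ge am]$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:unique} for Even $p$}\label{sec:even}

Now $q$ is odd and $\psi(u)=u^q$. As in \cite{AVR}, the polynomial loss turns linearity into a differential equation. We will see that all its solutions other than the multiples of $h_p$ oscillate.

Let $P_X$ induce $ay+b$. Put $\nu=e^{-x}\mu=e^{-ax}P_{X/a}$, $T=x\,\rmd/\rmd x$, and $\mathcal D=\sum_{j=0}^q\binom qjx^{q-j}(-T-\beta)^j$. Since $\mathcal Dx^y=(x-t_y)^qx^y$, condition \eqref{eq:moment} says that $\int\mathcal Df\,\rmd\nu=0$ for all polynomials $f$. By dominated convergence this holds for $f=e^{zx}$ with $|z|<a$. It extends to $\operatorname{Re}z<a$ by analyticity, and then to all $f\in C_c^\infty(0,\infty)$ by Fourier inversion.

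Thus $\mathcal D^*\nu=0$ in the sense of distributions on $(0,\infty)$, where $\mathcal D^*=\sum_j\binom qj(T+1-\beta)^jx^{q-j}$. The leading coefficient $x^q$ does not vanish there, so $\nu$ has a smooth density on $(0,\infty)$. Write it as $x^{\beta-1}e^{-x}h(x)$ with $h\ge0$. The equation becomes $\sum_j\binom qjT^j(x^{q-j}e^{-x}h)=0$, or equivalently
\begin{equation}\label{eq:ode}
\partial_s^q\Big[\exp\big(x(1+(s-1)e^s)\big)\,h(e^sx)\Big]_{s=0}=0.
\end{equation}
The same argument applied to the prior \eqref{eq:prior} shows that $h_p$ solves \eqref{eq:ode}.

We use the following case of Levinson's theorem \cite[Ch.~3, Thm.~8.1]{CL}. Consider a monic linear differential equation in a variable $\tau$ whose coefficients are polynomials in $1/\tau$. Write its symbol, obtained by replacing $\partial_\tau^j$ with $z^j$, as $C_0(z)+C_1(z)/\tau+O(\tau^{-2})$. If $C_0$ has simple roots $z_l$, then there is a basis of solutions of the form $e^{z_l\tau}\tau^{-C_1(z_l)/C_0'(z_l)}(1+o(1))$ as $\tau\to\infty$.

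Take $\tau=2\sqrt x$. Then $T^j=x^{j/2}\big(\partial_\tau^j+\binom j2\tau^{-1}\partial_\tau^{j-1}+O(\tau^{-2})\big)$. With $s=\sigma/\sqrt x$, the exponential in \eqref{eq:ode} is $e^{\sigma^2/2}\big(1+2\sigma^3/(3\tau)+O(\tau^{-2})\big)$. Dividing \eqref{eq:ode} by $x^{q/2}$ and using Leibniz's rule, we find
\[
C_0(z)=\partial_\sigma^q\,e^{\sigma^2/2+z\sigma}\big|_{\sigma=0},\qquad C_1=\frac z2\,C_0''+\frac23\,C_0'''.
\]
The roots of $C_0$ are $z=i\omega$, where $\omega$ runs over the $q$ simple real zeros of the Hermite polynomial $\mathrm{He}_q$. One of these zeros is $0$. From $C_0''+zC_0'=qC_0$ we obtain $C_0''=-zC_0'$ and $C_0'''=(q-1+z^2)C_0'$ at each root. Hence $C_1/C_0'=2(q-1)/3+z^2/6$ there, and \eqref{eq:ode} has a basis of solutions
\begin{equation}\label{eq:basis}
x^{-(p-2)/3}\;x^{\omega^2/12}\,e^{2i\omega\sqrt x}\,(1+o(1)),\qquad \mathrm{He}_q(\omega)=0.
\end{equation}

Expand $h$ in this basis, and let $\omega_*$ be the largest $|\omega|$ that occurs. If $\omega_*>0$, then $x^{(p-2)/3-\omega_*^2/12}h(x)$ equals a nonzero sinusoid in $\sqrt x$ plus $o(1)$. This is incompatible with $h\ge0$. So all nonnegative solutions are multiples of the solution with $\omega=0$, and $h$ is a multiple of $h_p$.

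The part of $\mu$ on $(0,\infty)$ therefore satisfies \eqref{eq:moment} by itself. The equation at $y=0$ then reads $(-\beta)^q\mu(\{0\})=0$, so there is no atom at zero. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:unique} for Other $p$}

Put $Q_t(x)=(x/t)^te^{t-x}=e^{-t\Phi(x/t)}$ and $\Psi_t(x)=\psi(x-t)Q_t(x)$. For $\mu(\rmd x)=x^\beta g(x)\rmd x$, condition \eqref{eq:moment} reads $\int\Psi_{t_y}g=0$ for all $y$. One solution is $g_*(x)=h_p(x)/x$. To perturb it, we need a lower bound. Let $\ell=2p+3$.

\begin{lemma}\label{lem:lower}
For every $x_0>0$ there is $c>0$ such that $g_*(x)\ge cx^{-\ell}$ for $x\ge x_0$.
\end{lemma}
\begin{IEEEproof}
The function $H=h_p/x^k$ is CM, hence nonincreasing and log-convex. Suppose that $-H'(2t)/H(2t)\ge(p+1)/t$. Then $H(x)e^{(p+1)x/t}$ is nonincreasing on $(0,2t]$, so
\[
\psi(v-1)H(tv)\le\psi(v-1)H(t)e^{-(p+1)(v-1)},\qquad0<v\le2.
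\]
Substitute $x=tv$ in \eqref{eq:h}. Use this bound where $\Phi(v)\le\Phi(2)$, use $H(tv)\le H(t)$ for $v>2$, and drop the remaining negative part. As $t\to\infty$, we get
\[
0\le\int_0^{\Phi(2)}e^{-tw}\Big[u_+^{q-1}(1+u_+)^ke^{-(p+1)u_+}-u_-^{q-1}(1-u_-)^ke^{(p+1)u_-}\Big]\rmd w+O(e^{-t\Phi(2)}).
\]
By Lemma~\ref{lem:branches}, the ratio of the two terms in the bracket is at most $e^{(q/2+k-p-1)d}<1$. The bracket is thus negative and independent of $t$, so the inequality fails for large $t$. Hence $-H'(x)/H(x)<(2p+2)/x$ for all large $x$, and integration gives the claim.
\end{IEEEproof}

The singularity of $\psi$ at zero allows each moment condition to be adjusted almost independently of the others.

\begin{lemma}\label{lem:interp}
Suppose that $p$ is not an even integer, and fix $\beta_0>0$. There is a smooth function $B$, supported in $|u|\le\min(1,\beta_0)/4$, with the following property. For every $\beta\ge\beta_0$ and every sequence with $|d_y|\le t_y^{-\ell}$, there are coefficients with $|c_j|\le2t_j^{-\ell}$ such that
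\[
\int\Psi_{t_y}(x)\sum_{j\ge0}c_jB(x-t_j)\,\rmd x=d_y,\qquad y\in\bbN_0.
\]
\end{lemma}
\begin{IEEEproof}
Constants below depend only on $p$ and $\beta_0$. Fix an integer $M>q+1$. Since $\psi$ is not a polynomial on $(-1,1)$, there is $f\in C_c^\infty(-1,1)$ with $\int\psi f^{(M)}=1$. For $0<\epsilon\le\min(1,\beta_0)/4$, set
\[
B(u)=\epsilon^{-q-1}f^{(M)}(u/\epsilon),\qquad \mathbf A_{yj}=\int\Psi_{t_y}(x)B(x-t_j)\,\rmd x.
\]
Since $Q_t(t+u)=1+O(u^2)$ uniformly for $t\ge\beta_0$ and $|u|\le\epsilon$, we have $\mathbf A_{yy}=1+O(\epsilon^2)$.

For the other entries, we claim that
\begin{equation}\label{eq:Q}
|Q_t^{(i)}(x)|\le C(x/t)^\ell\,|x-t|^{-i},\qquad 0\le i\le M,\quad t\ge\beta_0,\quad x\ge\beta_0/2,\quad x\ne t.
\end{equation}
First let $t/2\le x\le2t$. Then $Q_t(x)\le e^{-(x-t)^2/(8t)}$. On the complex disc of radius $\sqrt{\beta_0t}/4$ about $x$, the function $\log Q_t$ changes by at most $C(1+|x-t|/\sqrt t)$. Cauchy's estimate gives $|Q_t^{(i)}(x)|\le Ct^{-i/2}e^{-(x-t)^2/(16t)}$, which implies \eqref{eq:Q}. For the remaining $x$ we have $Q_t(x)\le e^{-c(x+t)}$ and $|Q_t^{(i)}|\le C(1+t)^iQ_t$, which again implies \eqref{eq:Q}.

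By Leibniz's rule, $|\Psi_t^{(M)}(x)|\le C(x/t)^\ell|x-t|^{q-M}$. Integrating by parts $M$ times, we obtain
\[
\sum_{j\ne y}|\mathbf A_{yj}|\,(t_y/t_j)^\ell\le C\epsilon^{M-q}\sum_{j\ne y}|j-y|^{q-M}\le C\epsilon.
\]
For small $\epsilon$, the operator $\mathbf A-\mathbf I$ therefore has norm at most $1/2$ on the space of sequences with norm $\sup_jt_j^\ell|c_j|$. The Neumann series gives $\|\mathbf A^{-1}\|\le2$.
\end{IEEEproof}

Take $\beta_0=\beta$ and any $g_0\in C_c^\infty(0,\beta/2)$. The sequence $\int\Psi_{t_y}g_0$ decays faster than any power of $t_y$. By Lemma~\ref{lem:interp}, there is a function
\[
g_1=g_0+\sum_jc_jB(\cdot-t_j),\qquad c_j=O(t_j^{-\ell}),
\]
with $\int\Psi_{t_y}g_1=0$ for all $y$. The summands have disjoint supports, so Lemma~\ref{lem:lower} gives $|g_1|\le Cg_*$. The map $g_0\mapsto g_1$ is linear and injective. Hence the functions $g=g_*+g_1$ with $|g_1|\le g_*/2$ form an infinite-dimensional convex set of smooth positive solutions. By Lemma~\ref{lem:moment}, each gives a prior that induces $ay+b$. These priors are proper because they are comparable to \eqref{eq:prior}. They remain distinct after normalization because $g=g_*$ near zero. \hfill$\blacksquare$

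\subsection{Proof of Theorem~\ref{thm:dark}}

Replacing $X$ by $X+D$, we seek a prior supported on $[D,\infty)$ that induces $ay+b+D$ in the model without dark current. For even $p$ there is none, since by Theorems~\ref{thm:range} and~\ref{thm:unique} its density would be positive on all of $(0,\infty)$.

For other $p$, put $L=D/a$ and $\beta=(b+D)/a$, and assume $\beta\ge L+1$. Removing the part of $g_*$ on $(0,L)$ changes the condition at $t=t_y$ by
\[
d_y=\int_0^L\Psi_tg_*,\qquad |d_y|\le t^q(e/t)^tL^{t-1}\int_0^Lh_p(x)\,\rmd x.
\]
Thus $\sup_yt_y^\ell|d_y|\to0$ as $b\to\infty$. Lemma~\ref{lem:interp} with $\beta_0=1$ gives a solution $g=g_*1_{[L,\infty)}+\sum_jc_jB(\cdot-t_j)$ for which $\sup_jt_j^\ell|c_j|\to0$ as $b\to\infty$. It vanishes on $(0,L)$. For large $b$, Lemma~\ref{lem:lower} gives $g_*/2\le g\le2g_*$ on $[L,\infty)$. Since $a<1$, Lemma~\ref{lem:moment} yields the required proper prior. \hfill$\blacksquare$

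\section{Examples}\label{sec:examples}

\begin{itemize}
\item For $p=1$, the prior \eqref{eq:prior} has conditional median exactly $ay+b$ for all $0<a<1$ and $b>0$. Its density is real-analytic on $(0,\infty)$, whereas the priors of \cite{BDP} are discrete.

\item For $p=2$, we may take $\rho$ to be Lebesgue measure. Then $h_2=1$, and \eqref{eq:prior} is the gamma prior.

\item For $p=4$, equation \eqref{eq:ode} is $T^3h+x(3T+2)h=0$. With $K_0$ the modified Bessel function, consider
\[
h(x)=\int_0^\infty\Big(1+\frac{3x}u\Big)^{-2/3}K_0(2\sqrt u)\,\frac{\rmd u}u.
\]
For $0<\operatorname{Re}s<2/3$, its Mellin transform is proportional to $\tilde h(s)=3^{-s}\Gamma(s)^3\Gamma(2/3-s)$. We have $(3s+1)\tilde h(s+1)=-s^3\tilde h(s)$, and both sides are analytic for $-1<\operatorname{Re}s<2/3$. Mellin inversion shows that $h$ solves the equation. Since $h>0$, it is a multiple of $h_4$ by Section~\ref{sec:even}. In particular, for $0<b<2/3$, the density proportional to $x^{b-1}h(x)$ is the unique prior for which $y+b$ minimizes the posterior $L^4$ loss at every $y$.
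\end{itemize}

Formula \eqref{eq:basis} also explains the difference from Gaussian noise at even $p\ge4$. There, the Gaussian prior can be modulated by bounded sinusoids whose frequencies come from the zeros of $\mathrm{He}_{p-1}$ \cite{BDLP}. The same zeros appear here. However, the relative amplitude of each modulation now grows like $x^{\omega^2/12}$, so the density eventually becomes negative.

\section{Conclusion}

Under Poisson noise and any $L^p$ loss with $1\le p<\infty$, each estimator $ay+b$ with $0<a<1$ and $b>0$ is optimal for a gamma mixture, and this prior is the only one precisely when $p$ is even. For $p>1$, the only other attainable pairs with $a,b>0$ have $a=1$ and $b<(p-2)/3$.

The existence proof uses the fact that gamma distributions form a scale family. The conjugate priors for binomial and negative binomial noise do not, and those models appear to require a further idea.

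\end{document}
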